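# The strength of k-cluster inequalities for the hyper-rectangular clustering problem with axis-parallel clusters and outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the assignment formulation for covering all but $q$ of a set of points in $\mathbb R^d$ with $p$ axis-parallel boxes of minimum total span. We ask how much of the optimum can be certified by the valid inequalities that involve at most $k$ of the $p$ clusters. For all $d$, $q$ and $1\le k<p$, we prove that the worst-case integrality gap after adding all these inequalities is $\Theta\big((q+1)(p-k+1)^{1-1/d}\big)$, with absolute constants. We also give planar instances on which branch and cut with these inequalities needs at least $2^{p-k-2\sqrt p}$ nodes.

KEYWORDS: clustering, integer programming, cutting planes, integrality gap

## 1 Introduction

Let $\mathcal X=(x^1,\dots,x^n)$ be points in $\mathbb R^d$, and write $[m]:=\{1,\dots,m\}$. A *cluster* is a nonempty set $S\subseteq[n]$, and its *span* is the sum of the side lengths of its bounding box:
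$$\operatorname{span}(S)=\sum_{t=1}^d\Big(\max_{i\in S}x^i_t-\min_{i\in S}x^i_t\Big).$$
A *clustering* $\mathcal C$ is a possibly empty family of pairwise disjoint clusters. Its span is the sum of their spans, and $\operatorname{out}(\mathcal C)$ is the number of uncovered points, called *outliers*. Given integers $p\ge1$ and $q\ge0$, the *hyper-rectangular clustering problem with axis-parallel clusters and outliers* asks for
$$v(p,q):=\min\{\operatorname{span}(\mathcal C): |\mathcal C|\le p,\ \operatorname{out}(\mathcal C)\le q\}.$$

In [6], Marenco proves that this problem is NP-hard and gives a mixed integer formulation whose linear relaxation has value zero for $p\ge2$. The formulation is strengthened there with inequalities on one cluster and one coordinate, and two further directions are suggested: column generation, and inequalities on several clusters.

The first direction is developed by Delle Donne and Marenco [2]. Niu, Dey, Günlük and Lee [9] study the underlying one-cluster set, namely the epigraph of the span. They give a compact extended formulation, a laminar structure for the facets, and a complete description for $d=1$. We are not aware of any guarantee on the dual bounds that these approaches produce.

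In this work we ask how many clusters the inequalities must involve before the bound becomes good. Let $L_k$ be the bound obtained by adding *every* valid inequality on at most $k$ clusters. Let $\Gamma_k(p,q,d)$ be the least $\Gamma$ such that $v(p,q)\le\Gamma L_k$ for all instances in $\mathbb R^d$. Our main result (Theorems 1 and 4) is that, for $1\le k<p$,
$$\frac1{2e}\,(q+1)(p-k+1)^{1-1/d}\ \le\ \Gamma_k(p,q,d)\ \le\ 4400\,(q+1)(p-k+1)^{1-1/d}.$$
Thus the gap is bounded independently of $n$, and is governed by the number of clusters that the inequalities *omit*. In the worst case, inequalities on half of the clusters improve on one-cluster inequalities by only a constant factor. The factor $q+1$ remains even for $k=p-1$. The case $k=1$ gives the order of the gap of the column generation bound.

Several of our tools are known. The span is submodular on intersecting pairs [9], and for such functions the relation between fractional partitions and optimal partitions is classical [7, 8]. Proposition 2 is a routine version of this relation with outliers. Rounding a convex combination of a few solutions follows an idea of Jain and Vazirani [4], and outliers are known to cause large gaps in facility location [1]. The new ingredients are a rounding theorem that is tight in both budgets and in the dimension, and a contraction argument that extends it to every $k$.

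Section 2 recalls the formulation and expresses $L_k$ through random clusterings. Section 3 contains the lower bounds. Section 4 presents the rounding procedure, Section 5 proves the upper bound, and Section 6 lists some remaining questions.

## 2 Integer programming formulation

The formulation of [6] has a binary variable $z_{ic}$ assigning point $i$ to cluster $c$, and variables $l_{tc},r_{tc}$ for the ends of the box of cluster $c$ in coordinate $t$. Let $\min_t$ and $\max_t$ be the extreme values of coordinate $t$ over $\mathcal X$. With free indices ranging over $i\in[n]$, $c\in[p]$ and $t\in[d]$, the model is
$$
\begin{aligned}
\min\ &\textstyle\sum_{c}\sum_{t}(r_{tc}-l_{tc}) &&(1)\\
\text{s.t. }&\textstyle\sum_c z_{ic}\le1, &&(2)\\
&l_{tc}+(\max\nolimits_t-x^i_t)z_{ic}\le\max\nolimits_t, &&(3)\\
&r_{tc}+(\min\nolimits_t-x^i_t)z_{ic}\ge\min\nolimits_t, &&(4)\\
&\min\nolimits_t\le l_{tc}\le r_{tc}\le\max\nolimits_t, &&(5)\\
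&\textstyle\sum_c\sum_i z_{ic}\ge n-q, &&(6)\\
&z_{ic}\in\{0,1\}. &&(7)
\end{aligned}
$$
We call $\mathcal P(\mathcal X,p,q)$ the convex hull of its solutions.

**Definition 1** *A $k$-cluster inequality is a linear inequality in the variables of at most $k$ clusters. We define $L_k$ to be the minimum of (1) subject to (2)–(6) and all $k$-cluster inequalities valid for $\mathcal P(\mathcal X,p,q)$.*

Clearly $L_1\le\dots\le L_p=v(p,q)$. These inequalities may use all the coordinates. Without this freedom, no finite gap can be guaranteed.

**Proposition 1** *Let $d\ge2$, $\mathcal X=\{0,1\}^d$, $p=2^{d-1}$ and $q=0$. Then $v(p,q)>0$, but there is a point of objective value zero satisfying every valid inequality that omits the $l$- and $r$-variables of some coordinate.*

*Proof.* We have $v(p,q)>0$ because $n>p$. Take $z\equiv1/p$ and $l\equiv r\equiv1/2$, the point of [6, Proposition 1]. Given a coordinate $t$, assign the $p$ edges of the cube parallel to axis $t$ to the clusters by a uniformly random bijection, each with its bounding box. The mean of these solutions lies in $\mathcal P(\mathcal X,p,q)$ and differs from our point only in the variables $l_{tc},r_{tc}$, $c\in[p]$. □

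In particular, the whole family of cuts in [6] leaves the bound at zero for the corners of a square with $p=2$.

For $1\le k<p$, a *$k$-sample* is a random clustering $\mathcal T$ that always has at most $k$ clusters and whose coverage probabilities $\pi_i:=\Pr(\mathcal T\text{ covers }i)$ satisfy
$$\pi_i\le\frac kp\quad(i\in[n]),\qquad\sum_{i=1}^n\Big(\frac kp-\pi_i\Big)\le\frac kp\,q.\tag{8}$$

**Lemma 1** *For $1\le k<p$, the bound $L_k$ is the minimum of $\frac pk\,\mathbb E\operatorname{span}(\mathcal T)$ over all $k$-samples.*

*Proof.* For $K\subseteq[p]$ with $|K|=k$, let $\mathcal P_K$ be the projection of $\mathcal P(\mathcal X,p,q)$ onto the variables of the clusters in $K$. A vector satisfies all valid $k$-cluster inequalities if and only if each of its projections lies in the corresponding $\mathcal P_K$. Moreover, $\mathcal P_K$ is the convex hull of the vectors describing $k$ disjoint, possibly empty sets with enclosing boxes satisfying (5). Indeed, any such vector extends to a solution by assigning the remaining points to a cluster outside $K$.

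Let $(z,l,r)$ be feasible for Definition 1. Choose $K$ uniformly at random, and then choose $k$ sets with boxes according to a convex decomposition of the projection. Let $\mathcal T$ consist of the nonempty sets. Then $\pi_i=\frac kp\sum_cz_{ic}$, so (2) and (6) give (8). Also, $\mathbb E\operatorname{span}(\mathcal T)$ is at most $k/p$ times the value of $(z,l,r)$.

Conversely, pad a $k$-sample with empty sets to obtain $k$ sets, and list them in uniformly random order. Give each nonempty set its bounding box, and each empty set the box $\{x^1\}$. All $k$ positions have the same mean vector, whose $z$-part is $\pi/k$. Assign this vector to each of the $p$ clusters. The resulting point projects into every $\mathcal P_K$, so it satisfies (3)–(5). It satisfies (2) and (6) by (8), and its value is $\frac pk\,\mathbb E\operatorname{span}(\mathcal T)$. □

Since (8) does not involve the coordinates, $L_k$ is continuous in $\mathcal X$, as is $v(p,q)$. We may therefore allow repeated points without changing $\Gamma_k$, and we do so throughout.

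**Lemma 2** *Let $1\le k<p$. If a random clustering $\mathcal C$ satisfies $\mathbb E\max\{k,|\mathcal C|\}\le p$ and $\mathbb E\operatorname{out}(\mathcal C)\le q$, then $L_k\le\mathbb E\operatorname{span}(\mathcal C)$.*

*Proof.* For an outcome $\mathcal D$ of probability $\theta_{\mathcal D}$, let $N_{\mathcal D}=\max\{k,|\mathcal D|\}$. With probability $\theta_{\mathcal D}N_{\mathcal D}/p$, pad $\mathcal D$ with empty sets to obtain $N_{\mathcal D}$ sets, select $k$ of them uniformly, and let $\mathcal T$ consist of the nonempty selected sets. With the remaining probability let $\mathcal T=\emptyset$. Then $\Pr(S\in\mathcal T)=\frac kp\Pr(S\in\mathcal C)$ for every cluster $S$. Hence $\mathcal T$ is a $k$-sample, and Lemma 1 applies. □

The span is monotone, and a coordinate-wise check [9, Proposition 4.3] gives
$$\operatorname{span}(S\cup S')+\operatorname{span}(S\cap S')\le\operatorname{span}(S)+\operatorname{span}(S')\quad\text{if }S\cap S'\ne\emptyset.\tag{9}$$
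In particular, if a family of sets has a connected intersection graph, then the span of its union is at most the sum of the spans.

For $k=1$, the substitution $y_S=p\Pr(\mathcal T=\{S\})$ turns Lemma 1 into
$$L_1=\min\Big\{\sum_S\operatorname{span}(S)y_S:\ \sum_Sy_S\le p,\ \ \sum_{S\ni i}y_S\le1\ \ \forall i,\ \ \sum_S|S|y_S\ge n-q,\ \ y\ge0\Big\}.\tag{10}$$
This is the column generation bound, as Dantzig–Wolfe theory predicts [3]. It can be computed in polynomial time with the extended formulation of [9].

**Proposition 2** *For $p\ge2$, there is a random clustering $\mathcal C$ with $\mathbb E|\mathcal C|\le p$, $\mathbb E\operatorname{out}(\mathcal C)\le q$ and $\mathbb E\operatorname{span}(\mathcal C)=L_1$.*

*Proof.* Take an optimal solution of (10) maximizing $\sum_S|S|^2y_S$. Suppose two sets in its support intersect and neither contains the other. Moving a small weight from both sets to their union and intersection preserves feasibility, preserves optimality by (9), and increases this sum. So any two sets in the support are disjoint or nested.

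For $S$ in the support, put $a_S=\sum_{S'\supsetneq S}y_{S'}$ and $I_S=[a_S,a_S+y_S)\subseteq[0,1)$. Strictly nested sets have disjoint intervals. Hence, for $\tau$ uniform in $[0,1)$, the family $\mathcal C=\{S:\tau\in I_S\}$ is a clustering with $\Pr(S\in\mathcal C)=y_S$. □

## 3 Lower bounds

**Theorem 1** *For all $d\ge1$, $q\ge0$ and $1\le k<p$,*
$$\Gamma_k(p,q,d)\ge\frac1{2e}(q+1)(p-k+1)^{1-1/d}.$$

*Proof.* Let $m=p-k+1$ and $\Delta=d\,m^{-1/d}/(2e)$. An open $\ell_1$-ball of radius $\Delta$ has volume $(2\Delta)^d/d!<(2e\Delta/d)^d=1/m$. We can therefore choose greedily $m+1$ locations in $[0,1]^d$ at pairwise $\ell_1$-distance at least $\Delta$. Add $k-1$ further locations in $\mathbb R^d$, keeping this separation. Place $q+1$ points at each of the resulting $p+1$ locations.

A feasible clustering covers a point at every location, so one of its clusters meets two locations. Thus $v(p,q)\ge\Delta$.

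Let $\theta=1/((q+1)m)$ and consider the following random clustering.

- With probability $\theta$, the first $m+1$ locations form one cluster and every other location forms its own. There are $k$ clusters, and the span is at most $d$.
- With probability $(m-1)\theta$, every location forms its own cluster.
- With probability $q/(q+1)$, one location is discarded and every other location forms its own cluster.

There are always at least $k$ clusters, and their expected number is
$$\theta\big(k+(m-1)(p+1)\big)+\frac{pq}{q+1}=\theta mp+\frac{pq}{q+1}=p.$$
The expected number of outliers is $q$. Lemma 2 gives $L_k\le\theta d$, and $\Delta/(\theta d)$ is the claimed bound. □

The same construction survives many branching steps. We consider branch and cut trees for (1)–(7) that branch on $z$-variables. At each node, the relaxation may include any $k$-cluster inequalities valid for all integer solutions of that node. A tree is *complete* if the relaxation at each leaf is infeasible or has value at least $v(p,q)$. The next argument is in the spirit of Jeroslow [5].

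**Theorem 2** *Let $1\le k<p$ and $q=0$, and let $\mathcal X$ consist of $p+1$ distinct points of $\{0,\dots,\lfloor\sqrt p\rfloor\}^2$. Every complete tree has at least $2^H$ leaves, where $H=p-k+1-2\sqrt p$.*

*Proof.* Clearly $v(p,0)\ge1$. Call a node *$h$-open* if we can match $h$ clusters with $h$ points so that every solution in which these clusters are the matched singletons obeys the branching decisions at the node. The root is $0$-open.

We first show that an $h$-open node with $h<H$ is not a leaf. The unmatched points and clusters form an instance with $p'=p-h$ clusters and $p'+1$ points. Here $m:=p'-k+1>2\sqrt p$, so $k<p'$. With probability $1/m$, put $m+1$ of these points in one cluster and the others in singletons. Otherwise use only singletons. There are always at least $k$ clusters, there are $p'$ on average, and the expected span is at most $2\sqrt p/m<1$.

By Lemma 2, the smaller instance has $L_k<1$. Extend a vector attaining this bound by the $h$ matched singletons, with boxes of span zero. Every integer solution of the smaller instance extends in the same way to a solution of the node. Hence the extended vector satisfies all cuts allowed at the node, as well as (2)–(6) and the branching decisions. The node is therefore not a leaf.

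Suppose it branches on $z_{ic}$. If $i$ or $c$ is matched, then one child is $h$-open. Otherwise both children are $(h+1)$-open: match $c$ with $i$ in the child $z_{ic}=1$, and with another unmatched point in the child $z_{ic}=0$. By induction on the size of the subtree, every $h$-open node has at least $2^{H-h}$ leaves in its subtree, this being trivial for $h\ge H$. □

## 4 A rounding procedure

From now on, $\alpha:=1-1/d$. The *excess* of a clustering is $\operatorname{exc}(\mathcal F)=\sum_{S\in\mathcal F}(|S|-1)$, the number of merges needed to form it from singletons. The following lemma bounds the cost of performing only some of these merges. It is the only geometric use of the dimension in the upper bound.

**Lemma 3** *Let $\mathcal F$ be a clustering of excess $J$, and let $j\in[J]$. There is a clustering $\mathcal F'$, whose clusters are subsets of clusters of $\mathcal F$, with $\operatorname{exc}(\mathcal F')\ge j$ and*
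$$\operatorname{span}(\mathcal F')\le4(j/J)^{1/d}\operatorname{span}(\mathcal F).$$

*Proof.* If $J<2j$, take $\mathcal F'=\mathcal F$. Otherwise let $\rho=\operatorname{span}(\mathcal F)/J$, and call $S\in\mathcal F$ *cheap* if $\operatorname{span}(S)\le2\rho(|S|-1)$. The cheap clusters have total excess at least $J/2\ge j$.

If each cheap cluster has excess less than $j$, collect cheap clusters until their total excess reaches $j$. This total is less than $2j$, so their span is at most $4\rho j=4(j/J)\operatorname{span}(\mathcal F)$, which suffices.

Otherwise some cheap cluster $S$ has $N:=|S|-1\ge j$. Let $h=\lfloor(N/j)^{1/d}\rfloor\ge\frac12(N/j)^{1/d}$, and cut each side of the bounding box of $S$ into $h$ equal parts. There are at most $N/j$ cells, so one of them contains more than $j$ points of $S$. These points form a cluster of excess at least $j$ and span at most
$$\operatorname{span}(S)/h\le4\rho\,j^{1/d}N^{\alpha}\le4\rho\,j^{1/d}J^{\alpha}=4(j/J)^{1/d}\operatorname{span}(\mathcal F).\qquad\square$$

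The next theorem turns budgets that hold on average into budgets that hold for a single clustering. We allow slack in both budgets, because Section 5 needs it.

**Theorem 3** *Let $k\ge0$, $P\ge1$ and $Q\ge0$ be integers, and let $\bar p,\bar q$ be reals with $k\le\bar p\le P$ and $0\le\bar q<Q+1$. If a random clustering $\mathcal C$ satisfies*
$$\mathbb E\max\{k,|\mathcal C|\}\le\bar p,\qquad\mathbb E\operatorname{out}(\mathcal C)\le\bar q,\qquad\mathbb E\operatorname{span}(\mathcal C)\le L,$$
*then*
$$v(P,Q)\le20\,L\;\frac{Q+1}{Q+1-\bar q}\,\Big(\frac{P+1-k}{P+1-\bar p}\Big)^{\alpha}.$$

*Proof.* Put $\eta=(Q+1-\bar q)/(Q+1)\in(0,1]$ and $R=(P+1-k)/(P+1-\bar p)\ge1$. Minimizing the expected span under the first two conditions is a linear program in the nonnegative probabilities $\theta_{\mathcal D}$ of the outcomes, with one equation and two inequalities. Passing to an optimal vertex, we may assume that there are at most three outcomes.

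Call an outcome *frequent* if $\theta_{\mathcal D}\ge\eta/4$, and *rare* otherwise. Some outcome is frequent. Hence at most two are rare, and their total probability $\tau$ is at most $\eta/2$.

Consider the hypergraph on $[n]$ whose edges are the clusters of the frequent outcomes. Call its connected components, including isolated points, *atoms*, and order them so that $|A_1|\ge|A_2|\ge\cdots$. By (9),
$$\sum_a\operatorname{span}(A_a)\le\sum_{\mathcal D\text{ frequent}}\operatorname{span}(\mathcal D)\le4L/\eta.\tag{11}$$
Let $m\ge0$ be the least integer with $u:=\sum_{a>m}|A_a|\le Q$, and call $A_1,\dots,A_m$ *heavy*. If $m\le P$, the heavy atoms form the required clustering. So assume $m>P$, and define
$$j=m-P,\qquad g=m-\bar p\ge j\ge1,\qquad w=\min\{|A_m|,Q+1\}.$$
Heavy atoms have at least $w$ points, and the other atoms have at most $w$. The minimality of $m$ gives
$$w+u\ge Q+1.\tag{12}$$

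It remains to perform $j$ merges among the heavy atoms. For a rare outcome $\mathcal D$, let $m_{\mathcal D}$ be the number of heavy atoms containing a point covered by $\mathcal D$, and select one such point in each of them. Restricting the clusters of $\mathcal D$ to the selected points gives a clustering $\mathcal F_{\mathcal D}$ of excess at least $m_{\mathcal D}-|\mathcal D|$. Let
$$J_{\mathcal D}=\max\big\{0,\ m_{\mathcal D}-\max\{k,|\mathcal D|\}\big\}.$$
Then $J_{\mathcal D}\le\operatorname{exc}(\mathcal F_{\mathcal D})$ and $J_{\mathcal D}\le m-k$.

**Claim: some rare outcome satisfies $\theta_{\mathcal D}J_{\mathcal D}\ge\eta g/4$.** Define $\Phi(\mathcal D)=w\max\{k,|\mathcal D|\}+\operatorname{out}(\mathcal D)$. In a frequent outcome, each atom either contains a cluster or consists of outliers, so
$$\Phi(\mathcal D)\ge\sum_a\min\{w,|A_a|\}=wm+u.$$
In a rare outcome, $\operatorname{out}(\mathcal D)\ge w(m-m_{\mathcal D})$, so $\Phi(\mathcal D)\ge w(m-J_{\mathcal D})$. Since $\mathbb E\Phi\le w\bar p+\bar q$, we obtain
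$$
\begin{aligned}
w\sum_{\mathcal D\text{ rare}}\theta_{\mathcal D}J_{\mathcal D}&\ge wg+(1-\tau)u-\bar q\\
&=w(g-1)+(w+u-\bar q)-\tau u\\
&\ge w(g-1)+\tfrac\eta2(Q+1)\ \ge\ \tfrac\eta2\,wg.
\end{aligned}
$$
The second inequality uses (12), $\tau\le\eta/2$ and $u\le Q$. The last one uses $Q+1\ge w$ and $g\ge1$. There are at most two rare outcomes, so the claim follows. ◇

Fix this outcome and write $J=J_{\mathcal D}$. As $\theta_{\mathcal D}<\eta/4$, we have $J>g\ge j$. Also $\operatorname{span}(\mathcal F_{\mathcal D})\le L/\theta_{\mathcal D}\le4LJ/(\eta g)$. Lemma 3, applied to $\mathcal F_{\mathcal D}$, gives a clustering $\mathcal F'$ of selected points with excess at least $j$ and
$$\operatorname{span}(\mathcal F')\le4\Big(\frac gJ\Big)^{1/d}\frac{4LJ}{\eta g}=\frac{16L}\eta\Big(\frac Jg\Big)^{\alpha}\le\frac{16L}\eta R^{\alpha}.$$
Here we used $J/g\le(m-k)/(m-\bar p)\le R$, which holds because $\bar p\ge k$ and $m\ge P+1$.

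For each cluster of $\mathcal F'$, merge the heavy atoms that it meets. Each heavy atom has at most one selected point, so at most $m-j=P$ clusters remain. Discard the $u\le Q$ points outside the heavy atoms. By (9) and (11), the span is at most $4L/\eta+16LR^\alpha/\eta\le20LR^\alpha/\eta$. □

**Corollary 1** *For $p\ge2$ and $\varepsilon>0$,*
$$v(p,q)\le20(q+1)(p+1)^{\alpha}L_1\quad\text{and}\quad v\big(\lfloor(1+\varepsilon)p\rfloor,\lfloor(1+\varepsilon)q\rfloor\big)\le20(1+1/\varepsilon)^{1+\alpha}L_1.$$

*Proof.* Apply Theorem 3 with $k=0$, $\bar p=p$ and $\bar q=q$ to the random clustering of Proposition 2. For the second bound, both fractions in the theorem are at most $1+1/\varepsilon$. □

Thus the column generation bound can be very poor only when the optimum drops sharply under a small relative increase of the two budgets.

## 5 A matching upper bound

When $k$ is close to $p$, we would like to apply Theorem 3 with this value of $k$. The obstacle is that the uncrossing in Proposition 2 may create outcomes with far fewer than $k$ clusters. We work with $k$-samples directly instead.

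A $k$-sample provides only a fraction $k/p$ of the required coverage. We supply the rest from a clustering that exceeds the budgets, after contracting each of its clusters to a single location. Rounding then gives a clustering that exceeds the budgets by less, and we repeat.

**Theorem 4** *For every instance in $\mathbb R^d$ and $1\le k<p$,*
$$v(p,q)\le4400\,(q+1)(p-k+1)^{1-1/d}\,L_k.$$

*Proof.* Put $s=p-k$, $\sigma=s/p$ and $L=L_k$. If $d=1$ or $p\le4s$, the result follows from Corollary 1 and $L_1\le L$. So assume $\alpha\ge1/2$ and $\sigma<1/4$.

We keep $k,p,q,d,L$ fixed and vary the point sequence $\mathcal Y$, writing $v_{\mathcal Y}$ for its optimal values. Call $\mathcal Y$ *admissible* if it has a $k$-sample $\mathcal T$ with $\frac pk\mathbb E\operatorname{span}(\mathcal T)\le L$. By Lemma 1, $\mathcal X$ is admissible. For integers $a,b\ge0$ define
$$M(a,b)=\sup\{v_{\mathcal Y}(p,q):\ \mathcal Y\text{ admissible},\ v_{\mathcal Y}(p+a,q+b)=0\}\in[0,\infty].$$
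This function is nondecreasing in both arguments, and $M(0,0)=0$.

To *consolidate* a set $A$ of coincident points in a clustering means to move all of $A$ into one cluster that meets $A$, if there is such a cluster, and to drop any emptied clusters. This uncovers no point, and increases neither the span nor the number of clusters.

**Claim 1: every admissible $\mathcal Y$ satisfies $v_{\mathcal Y}(p,q)\le v_{\mathcal Y}(p+a,q+b)+M(a,b)$.** Let $\mathcal T$ witness the admissibility of $\mathcal Y=(y^i)_i$, and let $\mathcal A$ attain $v_{\mathcal Y}(p+a,q+b)$. Let $\varphi$ map all points of each $A\in\mathcal A$ to one point of $A$ with largest $\pi_i$, and fix the outliers of $\mathcal A$. Put $\mathcal Y'=(y^{\varphi(i)})_i$.

The nonempty sets $\varphi^{-1}(S)$, for $S\in\mathcal T$, cover $i$ with probability $\pi_{\varphi(i)}\in[\pi_i,k/p]$. They therefore form a $k$-sample. The span of $\varphi^{-1}(S)$ in $\mathcal Y'$ is at most that of $S$ in $\mathcal Y$, so $\mathcal Y'$ is admissible. Since $\mathcal A$ has span zero in $\mathcal Y'$, we get $v_{\mathcal Y'}(p,q)\le M(a,b)$.

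Take a clustering attaining $v_{\mathcal Y'}(p,q)$ and consolidate every $A\in\mathcal A$. Each cluster $S$ is then the union of $\varphi(S)$ and of the sets $A\in\mathcal A$ contained in $S$, each of which meets $\varphi(S)$. By (9),
$$\operatorname{span}_{\mathcal Y}(S)\le\operatorname{span}_{\mathcal Y'}(S)+\sum_{A\in\mathcal A,\,A\subseteq S}\operatorname{span}_{\mathcal Y}(A).$$
Summing over $S$ proves the claim. ◇

**Claim 2: if $\mathcal Y$ is admissible and $v_{\mathcal Y}(p+a,q+b)=0$, then $\mathcal Y$ has a random clustering $\mathcal C$ with**
$$\mathbb E\max\{k,|\mathcal C|\}\le p+\sigma a,\qquad\mathbb E\operatorname{out}(\mathcal C)\le q+\sigma b,\qquad\mathbb E\operatorname{span}(\mathcal C)\le L.$$
Take $\mathcal T$ and $\mathcal A$ as in Claim 1. Now each $A\in\mathcal A$ consists of coincident points. Let $\pi_A$ be the probability that $A$ meets a cluster of $\mathcal T$. We form $\mathcal C$ from $\mathcal T$ by treating each $A$ as follows. If $A$ meets a cluster, consolidate it. If it does not, add it as a new cluster with conditional probability $\min\{1,\sigma/(1-\pi_A)\}$. Neither operation increases the span.

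Each $A$ is added with probability at most $\sigma$, so
$$\mathbb E\max\{k,|\mathcal C|\}\le k+\sigma(p+a)=p+\sigma a.$$
A point $i\in A$ is covered with probability $\min\{1,\pi_A+\sigma\}$. This is at least $\pi_i+\sigma$, because $\pi_i\le\pi_A$ and $\pi_i\le k/p=1-\sigma$. Every other point is covered with probability $\pi_i$. If $\mathcal Y$ has $N$ points, then by (8) the expected number of covered points is at least
$$(1-\sigma)(N-q)+\sigma(N-q-b)=N-q-\sigma b.\qquad\Diamond$$

Combine Claim 2 with Theorem 3 for $P=p+a'$ and $Q=q+b'$, and then apply Claim 1 with $(a',b')$. For all nonnegative integers with $a'\ge\sigma a$ and $b'+1>\sigma b$, we obtain
$$M(a,b)\le M(a',b')+20\,L\;\frac{q+b'+1}{b'+1-\sigma b}\,\Big(\frac{s+a'+1}{a'+1-\sigma a}\Big)^{\alpha}.\tag{13}$$
This recurrence cannot remove the last extra cluster, so we exchange that cluster for outliers.

**Claim 3: $M(1,b)\le M(0,b+q+1)$.** Let $\mathcal Y$ be admissible, and let $\mathcal A$ be a clustering of span zero with at most $p+1$ clusters and $q+b$ outliers. If $|\mathcal A|\le p$, then $v_{\mathcal Y}(p,q)\le M(0,b)$. Otherwise choose $A\in\mathcal A$, and obtain $\mathcal Y'$ by deleting points of $A$ until $\min\{|A|,q+1\}$ remain.

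The terms of the sum in (8) are nonnegative, so restricting a $k$-sample shows that $\mathcal Y'$ is admissible. Discarding what remains of $A$ shows that $v_{\mathcal Y'}(p,2q+b+1)=0$. Hence $v_{\mathcal Y'}(p,q)\le M(0,b+q+1)$. If any points were deleted, then every clustering of $\mathcal Y'$ with at most $q$ outliers covers one of the $q+1$ remaining points of $A$. The deleted points can join its cluster at no cost, so $v_{\mathcal Y}(p,q)\le v_{\mathcal Y'}(p,q)$. ◇

Choose powers of two $a_0\in[6s,12s)$ and $b_0\in[4(q+1),8(q+1))$. We conclude in four steps.

*(i)* Consider the random clustering of $\mathcal X$ from Proposition 2. By Markov's inequality, each of the events $|\mathcal C|>4p$, $\operatorname{out}(\mathcal C)>4q$ and $\operatorname{span}(\mathcal C)>4L$ has probability at most $1/4$. Thus $v(4p,4q)\le4L$, and Claim 1 gives
$$v(p,q)\le4L+M(3p,3q)\le4L+M(3p,b_0).$$

*(ii)* For $b=b'=b_0$, the first fraction in (13) is at most $(5b_0/4)/(3b_0/4)<2$. For $a=3p$ and $a'=a_0$, we have $\sigma a=3s$, and the second fraction is $1+4s/(a_0+1-3s)<3$. Hence
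$$M(3p,b_0)\le M(a_0,b_0)+120L.$$

*(iii)* Keep $b=b'=b_0$, and apply (13) with $a'=a/2$ for $a=a_0,a_0/2,\dots,2$. The second fraction is at most $(7s+1)/(a/4)\le28(s+1)/a$. Since $1/2\le\alpha\le1$, each step costs at most $1120(s+1)^\alpha a^{-1/2}L$. As $\sum_{i\ge1}2^{-i/2}<5/2$,
$$M(a_0,b_0)\le M(1,b_0)+2800(s+1)^\alpha L.$$

*(iv)* Claim 3 gives $M(1,b_0)\le M(0,2b_0)$. Apply (13) with $a=a'=0$ and $b'=\lfloor b/2\rfloor$, for $b=2b_0,b_0,\dots,2,1$. The first fraction is at most $9(q+1)/(b/4)$, and the second equals $s+1$. Since $M(0,0)=0$,
$$M(0,2b_0)\le720(q+1)(s+1)^\alpha L\sum_{i\ge0}2^{-i}=1440(q+1)(s+1)^\alpha L.$$

The theorem follows because $4+120+2800+1440<4400$. □

## 6 Concluding remarks

Theorems 1 and 4 determine the worst-case strength of $k$-cluster inequalities, up to an absolute constant, for all values of $k$, $p$, $q$ and $d$. Combining coordinates within one cluster takes the gap from infinite to $\Theta((q+1)p^{1-1/d})$. For $d\ge2$, combining clusters improves its order only when $p-k=o(p)$, and gives a constant gap only when both $p-k$ and $q$ are bounded.

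These are worst-case statements, and we have made no computational experiments. Inequalities on a few clusters may still help on typical data. Symmetry-breaking constraints are not valid for $\mathcal P(\mathcal X,p,q)$, so Theorems 1 and 2 do not cover them. It would be interesting to know how they change the gap.

We have not tried to optimize the constants. We also leave open the complexity of computing $L_k$ when $k$ is part of the input, and whether $L_k$ is always within a constant factor of the best upper bound supplied by Lemma 2.
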